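# Gaussian Two-Sample Covariance Testing with $K$ Null-Preserving Transformations: A Sharp $(\log K)^{3/2}$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonsingular linear transformation of two samples preserves equality of their covariance matrices but changes the power of a studentized $\ell_2$-type test. We determine how much can be gained by trying $K$ transformations and rejecting when any of them is significant. The transformations may be chosen with knowledge of the alternative, and their critical values are arbitrary subject to control of the overall level. For Gaussian populations, the detection boundary is governed by the sum of squares of the largest $(\log K)^{3/2}$ singular values of the standardized covariance difference. If this sum is small, every choice has power close to its size. If it is large, some choice has small size and power close to one. Both statements hold for every dimension $p$ and every $K$ in the Gaussian reference model. They extend to the multiplier bootstrap test under local alternatives when $p$ is of smaller order than the fourth root of the smaller sample size. In these settings, a single transformation responds only to the operator norm of the difference, and detecting a change of scale at the Neyman–Pearson rate takes $\log K$ of order $p^{2/3}$.

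## 1 Introduction

Comparisons of two covariance matrices often concern differences that are spread thinly over many entries. Tests of $\ell_2$ type are designed for such alternatives (Li and Chen, 2012), and their optimality over unstructured classes has been studied in the one-sample problem (Cai and Ma, 2013; Hansen et al., 2026). When something is known about the difference, one hopes to do better. Random projections (Wu and Li, 2020) and Ky Fan norms (Veitch et al., 2026) are two ways of favoring particular alternatives.

Shu and Zhu (2026) proposed another way. They multiply all observations by a nonsingular matrix $A$ before computing a studentized $\ell_2$-type statistic. They give sufficient conditions for consistency with a fixed $A$ and report large gains against weak equicorrelation. They leave open the use of other structured targets and the selection of $A$ from several candidates. Both questions ask how much power transformations can supply, which requires a bound that holds for all of them.

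Maxima over families of statistics are a standard means of adaptation (Baraud et al., 2003; Addario-Berry et al., 2010). For $K$ linear statistics, Nazarov's inequality shows that the maximum cannot resolve a standardized shift much smaller than $(\log K)^{-1/2}$ (Nazarov, 2003; Chernozhukov et al., 2017). Götze et al. (2019) bound the effect of a shift on one Gaussian quadratic form, and Chernozhukov and Koike (2026) extend Nazarov's method to curved convex sets. For mean testing, Wang (2027) finds the maximin power of tests based on one nonnegative quadratic form. To our knowledge, the best power attainable with $K$ transformations has not been determined, even for $K=1$.

We make three contributions, all for Gaussian populations. First, in the Gaussian reference model, we bound the power of every family of $K$ transformations by a function of the largest $(\log K)^{3/2}$ singular values of the standardized covariance difference. Second, we construct families that match this bound up to constants for every alternative, dimension and $K$. Families of single covariance entries can use only $\log K$ singular values, so the exponent $3/2$ is a feature of quadratic aggregation. Third, we transfer both results to the multiplier bootstrap test under local alternatives when $p^4$ is small relative to both sample sizes. There the candidates may also depend on the pooled sample covariance matrix.

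The bound adapts Nazarov's argument of moving along boundary normals. Chernozhukov and Koike (2026) also combine the signed distance with boundary curvature. The construction uses the hierarchical cascades of Derrida (1985) and Ruelle (1987), with the recursion familiar from Guerra (2003) and Panchenko (2013), together with the quantum expanders of Hastings (2007). Tanguy (2015) earlier used the small fluctuations of a Gaussian maximum in testing.

Section 2 states the results, Section 3 applies them to three kinds of alternatives, and Section 4 discusses their scope. All proofs not given in the text are in the Appendix.

## 2 Main Results

### 2.1 Problem Setup

We observe independent samples $y_{i1},\ldots,y_{in_i}$, $i=1,2$, and test $H_0:\Sigma_1=\Sigma_2$. Write $n=n_1+n_2$, $n_{\min}=\min\{n_1,n_2\}$, $n_*=n_1n_2/n$ and $d=p(p+1)/2$.

**Assumption 1.** The observations in sample $i$ are i.i.d. $N_p(\mu_i,\Sigma_i)$, with $\Sigma_i$ positive definite.

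Let $\Sigma=(n_1\Sigma_1+n_2\Sigma_2)/n$. Define the standardized covariance difference
$$
\Theta=(n_*/2)^{1/2}\,\Sigma^{-1/2}(\Sigma_1-\Sigma_2)\Sigma^{-1/2}.
$$
Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values, with $\sigma_j=0$ for $j>p$. The quantity that governs power is
$$
\Psi_K(\Theta)=\sum_{j\le j_K}\sigma_j^2,\qquad j_K=\big\lceil\{\log(eK)\}^{3/2}\big\rceil .
$$
It equals $\|\Theta\|_{\rm op}^2$ for $K=1$ and $\|\Theta\|_{\rm F}^2$ once $j_K\ge p$.

The space $\mathbb S_p$ of symmetric $p\times p$ matrices carries the inner product $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, whose norm is written $\|\cdot\|_{\rm F}$ or $\|\cdot\|$. The Hilbert–Schmidt norm of an operator on this space is $\|\cdot\|_{\rm HS}$. Unless they carry a subscript, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.2 Test Statistic

For nonsingular $A$, let $T_n(A)$ be the statistic of Shu and Zhu (2026). Thus
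$$
T_n(A)=\frac1d\sum_{a\le b}\frac{(\hat\sigma_{1,ab}-\hat\sigma_{2,ab})^2}{s_{1,ab}^2/n_1+s_{2,ab}^2/n_2}.
$$
Here $\hat\sigma_{i,ab}$ and $s_{i,ab}^2$ are the empirical mean and variance, with divisor $n_i$, of the product of coordinates $a$ and $b$ of $A(y_{ij}-\bar y_i)$.

To describe its Gaussian reference, let $u_1,\ldots,u_p$ be the rows of $A$ scaled to unit length, and put
$$
q_A(X)=\sum_{a\le b}\frac{2(u_a^\top Xu_b)^2}{1+(u_a^\top u_b)^2},\qquad X\in\mathbb S_p .
$$
Let $Z$ be standard Gaussian in $\mathbb S_p$. Under $H_0$, the reference statistic of Shu and Zhu has the law of $q_{A\Sigma^{1/2}}(Z)/d$. Under local alternatives $Z$ is replaced by $Z+\Theta$. We call the observation of $Z+\Theta$ the *Gaussian reference model*, and in it we absorb $\Sigma^{1/2}$ into $A$.

A *family* $\mathcal A$ of size $K$ consists of nonsingular matrices $A_1,\ldots,A_K$ and thresholds $t_1,\ldots,t_K>0$. Its rejection probability is
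$$
\pi_{\mathcal A}(\Theta)=\mathbb P\{q_{A_k}(Z+\Theta)>t_k\ \text{for some }k\}.
$$
The condition $\pi_{\mathcal A}(0)\le\alpha$ says exactly that the test keeps level $\alpha$ whichever candidate is selected after seeing the data. Weighted Bonferroni rules and exactly calibrated minimum $p$-value rules are of this form.

### 2.3 Power Analysis

The first theorem limits every family, including one chosen with knowledge of $\Theta$.

**Theorem 1.** *For all $p$ and $K$, every family $\mathcal A$ of size $K$, every $\Theta\in\mathbb S_p$ and every $\zeta\in(0,1)$,*
$$
\pi_{\mathcal A}(\Theta)-\pi_{\mathcal A}(0)\le\zeta+C\{\log(e/\zeta)\}^{3/4}\,\Psi_K(\Theta)^{1/2}.
$$

The next theorem shows that $\Psi_K$ cannot be replaced by a quantity of smaller order, at any alternative.

**Theorem 2.** *For every $\zeta\in(0,1)$ there is a constant $C_\zeta$ with the following property. For all $p$ and $K$ and every $\Theta\in\mathbb S_p$ with $\Psi_K(\Theta)\ge C_\zeta$, some family $\mathcal A$ of size at most $K$ satisfies $\pi_{\mathcal A}(0)\le\zeta$ and $\pi_{\mathcal A}(\Theta)\ge1-\zeta$.*

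**Remark 1.** The exponent has an informal explanation when $\Theta=\epsilon I_p$. With $\log K\asymp m^2$, a candidate can examine an $m\times m$ block of the data, and the maximum can resolve shifts of order $1/m$. If the candidate responds to a unit direction $X$ with $\operatorname{tr}X\asymp\sqrt m$, the shift it sees is $\epsilon\sqrt m$. Detection then occurs at $\epsilon^2m^3\asymp1$. The difficulty is that the leading directions of $Y\mapsto BYB$ include a matrix of rank one, so there is no evident way to favor such an $X$. We obtain it from the correlations among the candidates.

**Remark 2.** Suppose instead that each of the $K$ tests thresholds a single entry $|u_k^\top(Z+\Theta)v_k|$. Each standardized entry is shifted by at most $\sqrt2\|\Theta\|_{\rm op}$. Nazarov's inequality and the splitting in the proof of Theorem 1 then bound the gain in power by $C(\sum_{j\le\lceil\log(eK)\rceil}\sigma_j^2)^{1/2}$. Such tests therefore cannot attain Theorem 2 in general.

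### 2.4 Bootstrap Calibration

Let $T_n^{\rm mb}(A)$ be the Gaussian multiplier version of $T_n(A)$. It replaces each $\hat\sigma_{i,ab}$ by the average of the centered products weighted with independent $N(0,1)$ multipliers, and keeps the denominators. Given matrices $A_k$ and weights $w_k>0$, the *joint bootstrap test* rejects when $\max_{k\le K}T_n(A_k)/w_k$ exceeds the conditional $(1-\alpha)$-quantile of $\max_{k\le K}T_n^{\rm mb}(A_k)/w_k$. The same multipliers are used for all $k$, and $\alpha\in(0,1)$ is fixed.

The matrices and weights may be arbitrary measurable functions of the pooled sample covariance matrix $\hat\Sigma_{\rm pool}=(n_1\hat\Sigma_1+n_2\hat\Sigma_2)/n$, and they are held fixed during resampling. This includes the plug-in transformation of Shu and Zhu with any target and any ridge.

**Assumption 2.** As $n_{\min}\to\infty$, $p+\|\Theta\|_{\rm F}=o(n_{\min}^{1/4})$.

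The condition on $p$ is also required by Corollary 2 of Shu and Zhu when $\Sigma=A=I_p$. The condition on $\Theta$ says that the alternative is local. No restriction is placed on $K$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and let $K=K_n$ be arbitrary.*

*(i) If $\Psi_K(\Theta)\to0$, and in particular under $H_0$, the rejection probability of every joint bootstrap test with at most $K$ candidates tends to $\alpha$.*

*(ii) If $\Psi_K(\Theta)\to\infty$, there are at most $K$ deterministic matrices and weights for which the power of the joint bootstrap test tends to one.*

The criterion simplifies when the difference is spread over the spectrum. Since $\Psi_K(\Theta)$ lies between $\min\{p,j_K\}\|\Theta\|_{\rm F}^2/p$ and $\min\{p,j_K\}\|\Theta\|_{\rm op}^2$, we obtain the following.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and that $\|\Theta\|_{\rm F}^2\ge c_0p\|\Theta\|_{\rm op}^2$ for a fixed $c_0>0$. The best power of a joint bootstrap test with $K$ candidates tends to $\alpha$ or to one according as*
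$$
\|\Theta\|_{\rm op}^2\min\big[p,\{\log(eK)\}^{3/2}\big]
$$
*tends to zero or to infinity.*

## 3 Examples

Assumptions 1 and 2 are in force in this section, and $p\ge2$.

**Change of scale.** Let $\Sigma_2=(1+\varepsilon)\Sigma_1$ with $|\varepsilon|\le1/2$. Then $\Theta$ is a multiple of $I_p$, and the boundary is
$$
n_{\min}\varepsilon^2\asymp 1\big/\min\big[p,\{\log(eK)\}^{3/2}\big].
$$
The Neyman–Pearson test in the reference model has boundary $\|\Theta\|_{\rm F}\asymp1$, that is, $n_{\min}\varepsilon^2\asymp1/p$. The best single transformation loses a factor $p$, and polynomially many recover only a factor $(\log p)^{3/2}$. The loss is bounded exactly when $\log(eK)\gtrsim p^{2/3}$.

**Toeplitz covariances.** Let $\Sigma_i=(\rho_i^{|a-b|})$, with $|\rho_i|$ bounded away from one. The eigenvalues of $\Sigma$ are bounded above and below. Moreover, $\|\Sigma_1-\Sigma_2\|_{\rm op}\lesssim|\rho_1-\rho_2|$ and $\|\Sigma_1-\Sigma_2\|_{\rm F}^2\ge2(p-1)(\rho_1-\rho_2)^2$. The preceding conclusions therefore hold with $\varepsilon=\rho_1-\rho_2$.

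**Equicorrelation.** Let $\Sigma_i=(1-\rho_i)I_p+\rho_i\mathbf 1\mathbf 1^\top$, and let $\bar\rho$ be the pooled correlation. The eigenvalues of $\Theta$ are proportional to $(p-1)/\{1+(p-1)\bar\rho\}$, once, and $-1/(1-\bar\rho)$, with multiplicity $p-1$. If $0\le\bar\rho\le1/p$, then $\Psi_1\asymp\|\Theta\|_{\rm F}^2$, so one transformation attains the Neyman–Pearson rate. If $\bar\rho$ stays in a compact subset of $(0,1)$, Corollary 1 applies, and no single transformation detects $|\rho_1-\rho_2|=o(n_{\min}^{-1/2})$. This agrees with the large gains in Setting (a) and the small gains in Setting (b) of Shu and Zhu, although their simulated dimensions lie outside Assumption 2.

## 4 Concluding Remarks

For Gaussian populations, we identified the detection boundary of the best family of $K$ null-preserving transformations. It depends on the alternative only through $\Psi_K(\Theta)$. Within our assumptions, neither a better target nor selection among a moderate number of targets can approach the Neyman–Pearson rate for a difference spread over the spectrum.

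Three limitations should be noted. The families in Theorem 2 depend on the alternative and involve large constants, so they establish sharpness and are not a practical proposal. Tests that add the $K$ statistics, or combine them in ways other than simultaneous thresholding, are not covered. Finally, Theorems 1 and 2 are dimension-free, but we have transferred them to samples only under Assumption 2.

## Appendix

We use three standard facts.

- By Pinsker's inequality, the total variation distance between $N(\theta,I)$ and $N(0,I)$ is at most $\|\theta\|/2$. That between $N(\theta,V)$ and $N(0,I)$ is at most $C(\|\theta\|+\|V-I\|_{\rm HS})$.
- By Anderson (1955), $\pi_{\mathcal A}(s\Theta)\le\pi_{\mathcal A}(\Theta)$ for $0\le s\le1$.
- By Laurent and Massart (2000, Lemma 1), for $a_i\ge0$ and independent standard normal $z_i$, the sum $\sum a_i(z_i^2-1)$ exceeds $2\|a\|_2\sqrt u+2\|a\|_\infty u$ with probability at most $e^{-u}$. It falls below $-2\|a\|_2\sqrt u$ with probability at most $e^{-u}$.

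**Lemma A.1.** *Let $\mathcal A$ have size $K$, let $\zeta\in(0,1)$, and put $L=\log(eK/\zeta)$. If $\|\Theta\|_{\rm op}\le\epsilon$, then $\pi_{\mathcal A}(\Theta)-\pi_{\mathcal A}(0)\le\zeta+C\epsilon L^{3/4}$.*

*Proof.* Put $m=\lceil6\sqrt L\rceil$, $D=m(m+1)/2$ and $\kappa=\epsilon\sqrt m$. Then $18L\le D\le m^2$, and it suffices to prove the bound $\zeta+C\kappa m$. We may assume $0<\kappa\le1/16$. We may also assume $p>m$, since otherwise $\|\Theta\|_{\rm F}\le\kappa$. Let $\mathcal C$ be the acceptance region, which is a compact convex set.

*Step 1: splitting the shift.* Fix a candidate, suppress its index, and write $q(X)=\langle X,MX\rangle$. Let $B=\sum_au_au_a^\top$ have eigenvalues $b_1\ge\cdots\ge b_p$. The definition of $q$ gives
$$
\tfrac12\operatorname{tr}(BXBX)\le q(X)\le\operatorname{tr}(BXBX),
$$
and $X\mapsto BXB$ has eigenvalues $b_ib_j$, $i\le j$.

Let $\lambda$ be the $D$th largest eigenvalue of $M$, and let $\Pi$ project onto its leading $D$ eigenvectors. Put $\tilde M=\min(M,\lambda)$ and $h=\|\tilde M\|_{\rm HS}$, so that $h\ge\lambda\sqrt D$. The $D$th largest of the products $b_ib_j$ is at least $b_m^2$. Comparing ordered eigenvalues gives
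$$
h^2\ge\frac14\sum_{m<i\le j}b_i^2b_j^2\ge\frac18\Big(\sum_{i>m}b_i^2\Big)^2 .
$$
Let $Q$ project onto the last $p-m$ eigenvectors of $B$, and put $\Theta'=Q\Theta Q$. Then $\|\Theta-\Theta'\|\le\sqrt2\kappa$ and
$$
q(\Theta')\le\epsilon^2\sum_{i>m}b_i^2\le3\epsilon^2h .
$$
Let $V$ be the component of $\Theta'$ in the eigenspaces of $M$ with eigenvalues at most $h/\sqrt D$. Then $\|\Theta'-V\|^2\le q(\Theta')\sqrt D/h\le3\kappa^2$ and $\|MV\|^2\le q(\Theta')h/\sqrt D$. Consequently $\Theta=U+V$ with
$$
\|U\|\le4\kappa,\qquad q(V)\le\kappa h,\qquad\sqrt D\,\|MV\|\le2\kappa h. \tag{A.1}
$$

*Step 2: regular points.* Call $x\in\mathbb S_p$ regular if, for every candidate,
$$
\|\Pi x\|\le2\sqrt D,\qquad\|\tilde Mx\|\ge h/2,\qquad\langle x,\tilde Mx\rangle\le\operatorname{tr}\tilde M+4h\sqrt D,\qquad|\langle x,MV\rangle|\le2\kappa h .
$$
For $x=Z$ these conditions fail with probabilities at most $e^{-D/2}$, $e^{-9D/64}$, $e^{-D}$ and $2e^{-D/2}$. The middle two bounds follow from Laurent and Massart, using $\lambda\le h/\sqrt D$. Hence $Z$ is irregular with probability at most $5Ke^{-D/8}\le\zeta$. If $x$ is regular and $\|y-x\|\le1$, then
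$$
\|My\|\ge\|\tilde My\|\ge h/2-\lambda\ge h/4. \tag{A.2}
$$

Suppose that $x\in\mathcal C$ is regular and $x+\Theta\notin\mathcal C$. For a violated candidate with threshold $t$, (A.1) gives
$$
t<q(x+U)+2\langle x+U,MV\rangle+q(V)\le q(x+U)+6\kappa h .
$$
By (A.2), moving from $x+U$ a distance $12\kappa$ along $M(x+U)$ increases $q$ by at least $6\kappa h$. Thus $x$ is within $16\kappa$ of the complement of $\mathcal C$.

*Step 3: the boundary layer.* Let $f$ be the signed distance to $\partial\mathcal C$, negative inside. It is convex and 1-Lipschitz. It is also semialgebraic, and hence twice continuously differentiable outside a closed null set, which we discard. Let $S$ be the set of regular points with $-16\kappa\le f<0$. It remains to show that $\mathbb P(Z\in S)\le C\kappa m$.

Take $x\in S$ and a nearest boundary point $y$. Some candidate has $q(y)=t$, and its ellipsoid contains the ball centered at $x$ that passes through $y$. Hence, with $g=\|My\|\ge h/4$, both $y-x$ and $\nabla f(x)$ point along the unit vector $\nu=My/g$, and $\nabla f(x)=\nu$.

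If $w\perp\nu$ and $a<q(w)/(2g)$, then $q(y+sw-as^2\nu)>t$ for small $s\ne0$. Therefore $f(x+sw)\ge f(x)+as^2$, so $\nabla^2f(x)$ dominates $M/g$ as a form on $\nu^\perp$. Using $\nabla^2f\succeq0$, $M\succeq\tilde M$ and $\log(1+z)\ge z-z^2/2$, we obtain for $u\ge0$
$$
\log\det\{I+u\nabla^2f(x)\}\ge\frac{u(\operatorname{tr}\tilde M-\lambda)}g-\frac{u^2h^2}{2g^2}\ge\frac{u\operatorname{tr}\tilde M}g-u-8u^2 .
$$
Next,
$$
\langle y,(M-\tilde M)y\rangle\le\|\Pi y\|g\le(2m+1)g,
$$
and convexity gives
$$
\langle y,\tilde My\rangle\le\langle x,\tilde Mx\rangle+2g\le\operatorname{tr}\tilde M+(16m+2)g .
$$
Hence $\langle x,\nu\rangle\le q(y)/g\le\operatorname{tr}\tilde M/g+18m+3$. If $\varphi$ is the density of $Z$ and $0\le u\le1/m$, the trace terms cancel and leave
$$
\varphi(x+u\nu)\det\{I+u\nabla^2f(x)\}\ge e^{-19}\varphi(x).
$$
The map $x\mapsto x+u\nabla f(x)$ is injective by convexity. The image of $S$ therefore has probability at least $e^{-19}\mathbb P(Z\in S)$.

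This map increases $f$ by exactly $u$, because $f$ is convex and 1-Lipschitz and $\|\nabla f\|=1$. The images for $u=0,16\kappa,32\kappa,\ldots$ up to $1/m$ are thus disjoint. There are at least $1/(16\kappa m)$ of them, so $\mathbb P(Z\in S)\le16e^{19}\kappa m$. ∎

We now prepare the construction. A *design* consists of positive integers $J,m,R$, numbers $0<\beta_1<\cdots<\beta_J$, and matrices
$$
0=B_0\prec B_1\prec\cdots\prec B_J\preceq2I_m,
$$
where $B_J$ has unit diagonal. Put $\Delta_l=B_l-B_{l-1}$, and define operators on $\mathbb S_m$ by
$$
\Gamma_lY=B_lYB_l-B_{l-1}YB_{l-1},\qquad(H_JY)_{ab}=(1+B_{J,ab}^2)Y_{ab},\qquad H_{l-1}=H_l-\beta_l\Gamma_l .
$$
Each $\Gamma_l$ is positive semidefinite.

**Lemma A.2.** *There is an absolute constant $m_0$ such that designs with properties (a)–(c) below exist in two cases:*

- *type I, with $J=m=1$ and any $R\ge1$;*
- *type II, with $J=15$, $R=m^2$ and any multiple $m\ge m_0$ of $8$.*

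*(a) $c\le\beta_l\le C$ and $\beta_l\le(1-c)\beta_{l+1}$.*

*(b) The smallest eigenvalue of $H_0$ is $1/R$, with unit eigenvector $X$, and all other eigenvalues are at least $c$.*

*(c) $\|X\|_{\rm op}\le\sqrt{2/m}$, $\langle\Delta_l,X\rangle\ge0$ for all $l$, and $\langle\Delta_J,X\rangle\ge c\sqrt m$.*

*Proof.* For type I, take $B_1=X=1$ and $\beta_1=2-1/R$. For type II, write $m=8s$.

*Step 1: seven involutions.* Hastings (2007) showed the following for independent Haar unitary $s\times s$ matrices $U_1,U_2$. The second largest absolute eigenvalue of $Y\mapsto\frac14\sum_{i=1}^2(U_iYU_i^*+U_i^*YU_i)$ tends to $\sqrt3/2$ in probability as $s\to\infty$. Hence, for all large $s$, some pair satisfies
$$
\sum_{i=1}^2\|U_iY-YU_i\|^2\ge0.4\|Y\|^2\quad\text{for all complex $Y$ with }\operatorname{tr}Y=0. \tag{A.3}
$$
Regard $I,U_1,U_2$ and multiplication by $\sqrt{-1}$ as orthogonal matrices $O_0,O_1,O_2,O_3$ on $\mathbb R^{2s}$. Let $\gamma_1,\ldots,\gamma_6$ be the matrices $\operatorname{diag}(S,-S)$, where $S$ runs through
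$$
I_{4s},\qquad\operatorname{diag}(I_{2s},-I_{2s}),\qquad\begin{pmatrix}0&O_j\\O_j^\top&0\end{pmatrix},\quad j=0,\ldots,3 .
$$
With $\hat O=\operatorname{diag}(O_3,O_3)$, put
$$
\gamma_7=\begin{pmatrix}0&\hat O\\-\hat O&0\end{pmatrix},\qquad\mathsf S=\begin{pmatrix}0&I_{4s}\\I_{4s}&0\end{pmatrix}.
$$
Each $\gamma_j$ is a symmetric involution that anticommutes with $\mathsf S$. We claim that
$$
\mathcal E(Y):=\sum_{j=1}^7\|\gamma_jY+Y\gamma_j\|^2\ge c\operatorname{dist}(Y,\mathbb R\mathsf S)^2,\qquad Y\in\mathbb S_m. \tag{A.4}
$$

To see this, write $\approx$ for equality up to $C\mathcal E(Y)^{1/2}$ in Frobenius norm. The choice $S=I$ shows that both diagonal blocks of $Y$ are $\approx0$. Its upper right block $Y'$ satisfies $SY'\approx Y'S$ for all six choices of $S$. The second choice and $j=0$ give $Y'\approx\operatorname{diag}(Y'',Y'')$, and the others give $O_jY''\approx Y''O_j$.

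The case $j=3$ shows that $Y''\approx(Y''-O_3Y''O_3)/2$, which is complex linear. Then (A.3) gives $Y''\approx aI+bO_3$ for some real $a,b$. Thus $Y\approx a\mathsf S+b\gamma_7$. Anticommuting with $\gamma_7$ gives $bI_m\approx0$, which proves (A.4).

*Step 2: the design.* List the matrices $\pm\gamma_j$ as $g_1,\ldots,g_{14}$. For $0\le\tau\le1/8$, put
$$
B_l=2^{l-15}(I+g_l/4)\quad(1\le l\le14),\qquad B_{15}=I+\tau\mathsf S .
$$
These matrices increase strictly. Let $b_1=1$, $b_{l+1}=b_l+4^{15-l}$ and $\beta_l=\theta b_l$. Then $H_0=H_J-\theta\mathcal L$, where $\mathcal L=\sum_lb_l\Gamma_l\succeq\sum_l\Gamma_l\succeq I/2$. Summation by parts gives
$$
\mathcal LY=b_{15}B_{15}YB_{15}-14Y-\frac18\sum_{j=1}^7\gamma_jY\gamma_j .
$$
At $\tau=0$ and $\theta=\theta_0:=(b_{15}-14+7/8)^{-1}$, this yields
$$
\langle Y,H_0Y\rangle=\sum_aY_{aa}^2+\theta_0\,\mathcal E(Y)/16 .
$$
By (A.4), this operator has kernel $\mathbb R\mathsf S$, and its other eigenvalues exceed an absolute constant $c_1>0$.

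Changing the parameters perturbs $H_0$ by at most $C(\tau+|\theta-\theta_0|)$ in operator norm. The smallest eigenvalue decreases in $\theta$ at rate at least $1/2$. It therefore equals $1/R$ for some $\theta$ with $|\theta-\theta_0|\le C(\tau+1/R)$. Fix a small absolute $\tau>0$ and a large $m_0$ so that $\theta\ge\theta_0/2$ and the perturbation is at most $c_1/4$. Properties (a) and (b) follow.

The plane spanned by $I$ and $\mathsf S$ is invariant under $H_0$. It contains $X$, because $\langle\mathsf S,H_0\mathsf S\rangle\le c_1\|\mathsf S\|^2/4$. Moreover, $\langle I,H_0\mathsf S\rangle=-2\theta b_{15}\tau m<0$. Hence we may take $X=(a\mathsf S+bI)/\sqrt m$ with $a,b\ge0$ and $a^2+b^2=1$.

Anticommutation gives $\operatorname{tr}g_l=\operatorname{tr}(g_l\mathsf S)=0$. Thus $\langle\Delta_l,X\rangle=b\operatorname{tr}\Delta_l/\sqrt m\ge0$ for $l<15$, and $\langle\Delta_{15},X\rangle=(a\tau+b/2)\sqrt m\ge\tau\sqrt m$. This proves (c). ∎

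Fix a design from Lemma A.2 and an integer $N$. We say that $\Theta$ satisfies the *block condition* if there are $p\times m$ isometries $\iota_{li}$, $l\le J$, $i\le N$, with mutually orthogonal ranges, such that
$$
\Theta\iota_{li}=\theta_{li}\iota_{li},\qquad\theta_{li}\ge0,\qquad\theta_{li}\le\min_{i'}\theta_{Ji'}\ \ \text{for }l<J .
$$
Put $\psi=m\sum_i\theta_{Ji}^2$, and assume $\psi>0$. Define the weights
$$
v_{li}=1/N\quad(l<J),\qquad v_{Ji}=\theta_{Ji}\Big(N\sum_{i'}\theta_{Ji'}^2\Big)^{-1/2}+v_0 ,
$$
where $v_0\in[0,1/N]$ makes $\sum_iv_{Ji}=1$. Then $\sum_iv_{li}^2\le4/N$ for all $l$.

With independent Haar orthogonal $m\times m$ matrices $O_{li}$, define random frames and their weighted sums,
$$
E_l=\sum_iv_{li}^{1/2}\iota_{li}O_{li},\qquad P_l=\sum_{j\le l}\Delta_j^{1/2}E_j^\top .
$$
Then $E_l^\top E_l=I_m$ and $P_lP_l^\top=B_l$. The matrix
$$
Y_0:=P_J\Theta P_J^\top=\sum_l\epsilon_l\Delta_l,\qquad\epsilon_l=\sum_iv_{li}\theta_{li}\in[0,\epsilon_J],
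$$
is not random. Put $a=\epsilon_J\sqrt{mR}$. The choice of weights and Lemma A.2 give
$$
a^2\ge R\psi/N,\qquad\|Y_0\|\le2a/\sqrt R,\qquad ca^2\le\langle Y_0,H_0^{-1}Y_0\rangle\le4a^2. \tag{A.5}
$$

For $W\in\mathbb S_p$, define
$$
\Phi_J(W)=\tfrac12\big\langle P_JWP_J^\top,H_J^{-1}(P_JWP_J^\top)\big\rangle,\qquad\Phi_{l-1}(W)=\beta_l^{-1}\log\mathbb E_{E_l}e^{\beta_l\Phi_l(W)} .
$$
Thus $\Phi_0$ is a nonrandom function of $W$. We compare it with
$$
F_l(Y)=\tfrac12\langle Y,H_l^{-1}Y\rangle+\sum_{j>l}\frac1{2\beta_j}\log\frac{\det H_j}{\det H_{j-1}},\qquad Y\in\mathbb S_m .
$$

**Lemma A.3.** *(a) For every $x$,*
$$
\mathbb P\{\Phi_0(Z+\Theta)>F_0(Y_0)+x\}\le e^{-\beta_1x}.
$$
*This remains true with $\Theta$ and $Y_0$ replaced by zero. It also remains true when $H_J$ is multiplied by a constant that keeps $H_0$ positive definite.*

*(b) For every $\zeta>0$ there is $\Lambda$, depending only on $a$ and $\zeta$, such that $N\ge\Lambda R$ implies*
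$$
\mathbb P\{\Phi_0(Z+\Theta)<F_0(Y_0)-1\}\le\zeta .
$$

*Proof.* Put $G_l=P_lZP_l^\top-P_{l-1}ZP_{l-1}^\top$ and $Y_l=Y_{l-1}+G_l$. For $T\in\mathbb S_m$,
$$
\langle T,G_l\rangle=\langle\mu_l(T),Z\rangle,\qquad\mu_l(T)=P_l^\top TP_l-P_{l-1}^\top TP_{l-1}.
$$
In a basis adapted to the blocks, $G_l$ involves only those entries of $Z$ whose larger level is $l$. Call these entries $Z^{(l)}$. The $Z^{(l)}$ are independent, and $G_l\sim N(0,\Gamma_l)$ for fixed frames.

Define
$$
\ell_l=\exp\big[\beta_l\{F_l(Y_l)-F_{l-1}(Y_{l-1})\}\big],\qquad r_l=\Phi_l(Z+\Theta)-F_l(Y_l).
$$
A Gaussian integral gives $\mathbb E_{Z^{(l)}}\ell_l=1$. By definition,
$$
r_J=0,\qquad e^{\beta_lr_{l-1}}=\mathbb E_{E_l}(\ell_le^{\beta_lr_l}). \tag{A.6}
$$

(a) Suppose that $e^{\beta_lr_l}$ has mean at most one over $Z^{(l+1)},\ldots,Z^{(J)}$. By (A.6), $e^{\beta_lr_{l-1}}$ has mean at most one over $Z^{(l)},\ldots,Z^{(J)}$. Jensen's inequality gives the same for $e^{\beta_{l-1}r_{l-1}}$ when $l>1$. Backward induction yields $\mathbb Ee^{\beta_1r_0}\le1$, and Markov's inequality applies. The argument is unchanged for the two variants.

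(b) Let $\mathbb E^{(l)}$ denote expectation under the probability measure with density $\ell_1\cdots\ell_l$. Put $\bar\ell_l=\mathbb E_{E_l}\ell_l$, and let $z_l=\mathbb E^{(l)}(1-e^{\beta_{l+1}r_l})_+$ for $l<J$, with $z_J=0$. By (A.6) and $\beta_l<\beta_{l+1}$,
$$
z_{l-1}\le\mathbb E^{(l-1)}(1-\bar\ell_l)_++z_l .
$$
Since $\mathbb P(r_0<-1)\le z_0/(1-e^{-\beta_1})$, it suffices to make each $\mathbb E^{(l-1)}(1-\bar\ell_l)_+$ small.

*Step 1: a mixture of mean shifts.* Completing the square gives
$$
\ell_l=\mathbb E_{T_l}\exp\{\langle\mu_l(T_l),Z\rangle-\tfrac12\|\mu_l(T_l)\|^2\},\qquad T_l\sim N(\beta_lH_{l-1}^{-1}Y_{l-1},\ \beta_lH_{l-1}^{-1}).
$$
Under the tilted measures, therefore, $G_l$ is drawn by first drawing $T_l$ and then taking $G_l\sim N(\Gamma_lT_l,\Gamma_l)$. It follows that $H_l^{-1}Y_l$ is a Gaussian martingale whose $l$th increment has covariance
$$
H_l^{-1}(\Gamma_l+\beta_l\Gamma_lH_{l-1}^{-1}\Gamma_l)H_l^{-1}=(H_{l-1}^{-1}-H_l^{-1})/\beta_l .
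$$
Consequently, under $\mathbb E^{(l-1)}$, the matrix $T_l/\beta_l$ is Gaussian with mean $H_0^{-1}Y_0$ and covariance at most $H_0^{-1}/\beta_1$.

By Lemma A.2(b), $H_0^{-1}$ is at most $R$ times the projection onto $X$, plus $CI$. A standard Gaussian element of $\mathbb S_m$ has expected operator norm at most $C\sqrt m$. Using (A.5), Lemma A.2(c) and $R\ge m^2$, we obtain
$$
\mathbb E^{(l-1)}\|T_l\|_{\rm op}\le C(1+a)\sqrt{R/m}.
$$
Put $t^2=\Lambda_0R/m$. If $\Lambda_0$ is large in terms of $a$ and $\zeta$, then $\|T_l\|_{\rm op}>t$ has probability as small as we please.

*Step 2: a truncated second moment.* Condition on the levels below $l$, and let $\varpi$ be the conditional probability that $\|T_l\|_{\rm op}\le t$. Restrict the mixture defining $\bar\ell_l$ to this event. The result $\bar\ell^*\le\bar\ell_l$ has mean $\varpi$ over $Z^{(l)}$. Its second moment is the integral of $\exp\langle\mu_l(T),\mu_l'(T')\rangle$ over two independent copies $(T,E_l)$ and $(T',E_l')$, with $\|T\|_{\rm op},\|T'\|_{\rm op}\le t$.

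Put $O=E_l^\top E_l'$ and $\Omega=\Delta_l^{1/2}O\Delta_l^{1/2}$. Direct multiplication gives
$$
\langle\mu_l(T),\mu_l'(T')\rangle=2\operatorname{tr}(T\Omega T'B_{l-1})+\operatorname{tr}(T\Omega T'\Omega^\top)\le\langle\Upsilon,O\rangle+4t^2\|O\|^2. \tag{A.7}
$$
Here $\Upsilon$ does not depend on $O$, satisfies $\|\Upsilon\|\le8t^2\sqrt m$, and vanishes for type I.

The matrix $O$ is a sum of independent Haar matrices with weights $v_{li}$. Let $G$ be an $m\times m$ matrix of independent standard normal entries. Its orthogonal polar factor $\tilde O$ is Haar, and $\mathbb E(G\mid\tilde O)=c_m\tilde O$ with $c_m=\mathbb E\operatorname{tr}|G|/m$. Hölder's inequality, $\mathbb E\operatorname{tr}|G|^2=m^2$ and $\mathbb E\operatorname{tr}|G|^4\le3m^3$ give $c_m^2\ge m/3$.

By Jensen's inequality, replacing $O$ by $\sqrt vG$, where $v=\sum_iv_{li}^2/c_m^2\le12/(Nm)$, increases the mean of any convex function. The exponential of the right side of (A.7) thus has mean at most
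$$
(1-8t^2v)^{-m^2/2}\exp\Big\{\frac{v\|\Upsilon\|^2}{2(1-8t^2v)}\Big\},
$$
provided $8t^2v<1$. We have $t^2vm^2\le12\Lambda_0R/N$. For type II, the identity $R=m^2$ also gives $v\|\Upsilon\|^2\le768\Lambda_0^2R/N$.

The last display is therefore at most $1+\chi$, where $\chi\to0$ as $N/R\to\infty$ with $\Lambda_0$ fixed. Hence $\bar\ell^*$ has conditional variance at most $\chi$, and
$$
\mathbb E^{(l-1)}(1-\bar\ell_l)_+\le\mathbb E^{(l-1)}(1-\varpi)+\sqrt\chi .
$$
Choosing first $\Lambda_0$ and then $\Lambda$ proves (b). ∎

**Lemma A.4.** *For every $\zeta\in(0,1)$ there are an integer $\Lambda$ and a constant $C_*$ such that the following holds for either type of design. If $\Theta$ satisfies the block condition with $N=\Lambda R$ and $\psi\ge C_*$, then some family of size at most $e^{C_*R}$ has $\pi_{\mathcal A}(0)+1-\pi_{\mathcal A}(\Theta)\le\zeta$.*

*Proof.* *Step 1: a random infinite family.* Take a tree of depth $J$ in which every internal node has countably many children. Each node at depth $l$ carries an independent copy of $E_l$ and an offset. The offsets of a set of siblings at depth $l$ form a Poisson process with intensity $\beta_le^{-\beta_lx}dx$, independently of everything else.

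For a leaf $\omega$, let $\xi_\omega$ be the sum of the offsets along its path. Let $P_\omega$ and $Q_\omega$ be the versions of $P_J$ and $\Phi_J$ built from the frames along that path.

Suppose that $\{\xi_i\}$ is a Poisson process with intensity $\beta e^{-\beta x}dx$ and that the marks $V_i$ are i.i.d. The void probability shows that $\sup_i(\xi_i+V_i)$ has the law of $\beta^{-1}(\log\mathbb Ee^{\beta V_1}+\mathcal G)$, where $\mathcal G$ is standard Gumbel. Applying this from the leaves to the root gives, for each fixed $W$,
$$
\sup_\omega\{\xi_\omega+Q_\omega(W)\}\overset d=\Phi_0(W)+\Xi,\qquad\Xi=\frac{\mathcal G}{\beta_1}+\sum_{l<J}\frac1{\beta_l}\log\mathbb Ee^{\beta_l\mathcal G/\beta_{l+1}}. \tag{A.8}
$$
By Lemma A.2(a), $\Xi$ is tight uniformly over designs.

The sum $\sum_\omega e^{2\beta_J\xi_\omega}$ is also uniformly tight. To see this, add one more level with parameter $2\beta_J$ and take all marks to be zero. The supremum over the enlarged tree is tight by the same recursion. Given the original tree, it has the law of $(\log\sum_\omega e^{2\beta_J\xi_\omega}+\mathcal G)/(2\beta_J)$.

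*Step 2: the two errors.* Put $\zeta'=\zeta/7$ and $t_\omega=F_0(0)+x-\xi_\omega$. Probabilities now refer to both $Z$ and the tree. By (A.8) and Lemma A.3(a), we can fix $x=x(\zeta)\ge0$ so that
$$
\mathbb P\big[\sup_\omega\{Q_\omega(Z)-t_\omega\}>-1\big]\le\zeta'. \tag{A.9}
$$
By (A.5), $F_0(Y_0)-F_0(0)\ge ca^2/2$. By (A.8) and Lemma A.3(b), there is $a_0=a_0(\zeta)$ such that, if $a=a_0$ and $\Lambda$ is large enough,
$$
\mathbb P\big[\sup_\omega\{Q_\omega(Z+\Theta)-t_\omega\}\le0\big]\le\zeta'. \tag{A.10}
$$
If $\psi\ge\Lambda a_0^2$, then $a\ge a_0$ by (A.5). Shrinking $\Theta$ does not change the weights and cannot increase the power of any family. We may therefore assume that $a=a_0$.

*Step 3: truncation.* Put $\eta=1/(4R)$. Multiplying $\Phi_J$ by $1+\eta$ amounts to replacing $H_J$ by $H_J/(1+\eta)$. This subtracts from each $H_l$ an operator between $0$ and $2\eta I\preceq H_0/2$. Each $\log\det H_l$ falls by at most
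$$
4\eta\operatorname{tr}H_0^{-1}\le(R+Cm^2)/R\le C .
$$
By (A.5), the new value of $F_0(Y_0)$ exceeds the old value of $F_0(0)$ by at most $C(1+a_0^2)$.

Lemma A.3(a) and (A.8) now give $y=y(\zeta)>0$, not depending on $\Lambda$, such that
$$
\mathbb P\big[\sup_\omega\{(1+\eta)Q_\omega(Z+\Theta)-t_\omega\}>y\big]\le\zeta'.
$$
Outside this event, every leaf with $Q_\omega(Z+\Theta)>t_\omega$ has $t_\omega\le4yR$. Discarding all leaves with larger thresholds thus adds at most $\zeta'$ to (A.10).

Since $F_0(0)+x\ge0$, the number of retained leaves is at most $e^{8\beta_JyR}\sum_\omega e^{2\beta_J\xi_\omega}$. For large $C_*$, this is at most $e^{C_*R}$ with probability at least $1/2$. Hence there is a fixed realization with at most $e^{C_*R}$ retained leaves for which the two error probabilities, defined as in (A.9) and (A.10), sum to at most $6\zeta'$. Its thresholds are positive, since otherwise the first error would equal one.

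*Step 4: nonsingular matrices.* The rows of $P_\omega$ are unit vectors with Gram matrix $B_J$. Let $r=\lfloor p/m\rfloor\ge\Lambda R$, and form a $p\times p$ matrix $A_\omega$ by repeating each row $r$ or $r+1$ times. Counting pairs of rows gives
$$
Q_\omega(W)\le q_{A_\omega}(W)/(2r^2)\le(1+2/r)^2Q_\omega(W).
$$
Use the threshold $2r^2t_\omega$, and take $\Lambda\ge16y$. This candidate rejects whenever $Q_\omega>t_\omega$. It rejects only if $Q_\omega>t_\omega(1-4/r)\ge t_\omega-1$. The total error therefore remains at most $6\zeta'$.

Finally, $q_A(W)$ is continuous in $A$ at matrices with nonzero rows, and the boundaries of the rejection regions are null sets. A sufficiently small perturbation makes every $A_\omega$ nonsingular and adds at most $\zeta'$. ∎

**Proof of Theorem 1.** Write $\Theta=\Theta_1+\Theta_2$, where $\Theta_1$ retains the $j_K$ eigenvalues of largest modulus. Then $\|\Theta_1\|_{\rm F}^2=\Psi_K$ and $\|\Theta_2\|_{\rm op}^2\le\Psi_K/j_K$. The total variation bound gives $\pi_{\mathcal A}(\Theta)-\pi_{\mathcal A}(\Theta_2)\le\Psi_K^{1/2}/2$. Now apply Lemma A.1 to $\Theta_2$, and use $\log(eK/\zeta)\le\log(eK)\log(e/\zeta)$. ∎

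**Proof of Theorem 2.** Take $\Lambda$ and $C_*$ from Lemma A.4 with error $\zeta/2$. Let $\theta_1\ge\cdots\ge\theta_k>0$ be the positive eigenvalues among the $j_K$ of largest modulus, and put $\psi(j)=\sum_{i\le j}\theta_i^2$. Since $\pi_{\mathcal A}$ is even, we may assume $\psi(k)\ge\Psi_K/2$.

Let $m$ be the largest multiple of $8$ not exceeding $c_*k^{1/3}$, and put $R=m^2$. Because $k^{2/3}\le2\log(eK)$, we can choose $c_*=c_*(\zeta)$ so small that, whenever $m\ge8$,
$$
e^{C_*R}\le K,\qquad R+15\Lambda Rm\le k .
$$
There are three cases.

*Case 1: $m<\max\{8,m_0,C_*/\zeta^2\}$.* Then $k$ is bounded in terms of $\zeta$, so $\theta_1^2\ge\Psi_K/(2k)$ is large when $C_\zeta$ is large. Let every row of $A$ equal a unit eigenvector $u$ for $\theta_1$. Then $q_A(W)=d(u^\top Wu)^2$, where $u^\top(Z+\Theta)u\sim N(\theta_1,1)$. A suitable threshold and a small nonsingular perturbation give the result.

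*Case 2: Case 1 fails and $\psi(R)\ge C_*$.* Apply Lemma A.4 with the type I design of parameter $R$ and the leading $\Lambda R$ eigenvectors.

*Case 3: Case 1 fails and $\psi(R)<C_*$.* Divide the $15\Lambda Rm$ eigenvalues following $\theta_R$ into consecutive groups of $m$. Assign the first $\Lambda R$ groups to level $J=15$, and the rest equally to the other levels. Replace each of these eigenvalues by its group mean to obtain $\bar\Theta$, which satisfies the block condition for type II.

The ranges of the groups sum to at most $\theta_{R+1}$. Hence
$$
\|\Theta-\bar\Theta\|_{\rm F}^2\le m\theta_{R+1}^2\le C_*/m\le\zeta^2 .
$$
Since $\psi(j)/j$ is nonincreasing and $m\ge c_*k^{1/3}/2$, the quantity $\psi$ attached to $\bar\Theta$ is at least
$$
\psi(m^3)-C_*-1\ge(c_*/2)^3\Psi_K/2-C_*-1 .
$$
This exceeds $C_*$ when $C_\zeta$ is large, so Lemma A.4 applies to $\bar\Theta$. Returning to $\Theta$ costs at most $\zeta/2$ in total variation. ∎

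**Proof of Theorem 3.** Replacing $y_{ij}$ by $\Sigma^{-1/2}y_{ij}$ and $A_k$ by $A_k\Sigma^{1/2}$, we may assume $\Sigma=I_p$. Put $\eta=n_{\min}^{-1/4}$. Assumption 2 gives $\eta(p+\|\Theta\|_{\rm F})\to0$ and $\|\Sigma_i-I\|_{\rm op}=o(\eta)$. Let $W=(n_*/2)^{1/2}(\hat\Sigma_1-\hat\Sigma_2)$, and let $W^{\rm mb}$ be its multiplier version. Given the data, $W^{\rm mb}\sim N(0,\hat\Omega)$ for an operator $\hat\Omega$ on $\mathbb S_p$.

*Step 1: the sampling law.* If $p^3/\nu\to0$, a standard Wishart matrix with $\nu$ degrees of freedom is within $o(1)$ of $\nu I+\sqrt{2\nu}Z$ in total variation (Jiang and Li, 2015; Bubeck et al., 2016). Apply this to both samples and then use the Gaussian total variation bound. The pair $(\hat\Sigma_1,\hat\Sigma_2)$ is within $o(1)$ of $(\Sigma_i+\sqrt{2/n_i}Z_i)_{i=1,2}$, where $Z_1,Z_2$ are independent copies of $Z$.

For the latter pair, the difference and the pooled average are independent. Hence $(W,\hat\Sigma_{\rm pool})$ is within $o(1)$ of $(Z+\Theta,\hat\Sigma_{\rm pool})$, with $Z$ independent of the data.

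*Step 2: the bootstrap law.* The proof of Lemma A.2 of Shu and Zhu (2026) shows that, under bounded eighth moments, the empirical covariance matrix of the centered products in sample $i$ has mean squared Frobenius error $O(d^2/n_i)$. Thus
$$
\|\hat\Omega-I\|_{\rm HS}=O_{\mathbb P}(d/\sqrt{n_{\min}})+o(p\eta)=o_{\mathbb P}(1).
$$
The conditional law of $W^{\rm mb}$ is therefore within $o_{\mathbb P}(1)$ of that of $Z$ in total variation.

*Step 3: the denominators.* With probability tending to one, $\|y_{ij}-\mu_i\|^2\le C(p+\log n_i)$ for all $i,j$. Truncate at this level, which changes moments of order at most four by $O(1/n_i)$. Apply Bernstein's inequality to products of at most four linear forms whose directions lie in a $1/8$-net of the sphere of size at most $17^p$. The supremum of such a multilinear form is at most twice its maximum over the net.

It follows that, uniformly over unit directions, the empirical moments of $y_{ij}-\mu_i$ of order at most four have error
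$$
O_{\mathbb P}\big\{\sqrt{p/n_i}+p(p+\log n_i)^2/n_i\big\}=o_{\mathbb P}(\eta).
$$
Each $s_{i,ab}^2$ is a fixed polynomial in these moments. Uniformly in $A$, every denominator in $T_n(A)$, computed with unit rows, therefore equals $n_*^{-1}\{1+(u_a^\top u_b)^2\}\{1+o_{\mathbb P}(\eta)\}$.

Let $g(X)=\max_k\{q_{A_k}(X)/w_k\}^{1/2}$, which is a norm depending only on $\hat\Sigma_{\rm pool}$. With probability tending to one, $\{d\max_kT_n(A_k)/w_k\}^{1/2}$ lies between $(1-\eta)g(W)$ and $(1+\eta)g(W)$. The same holds for the bootstrap statistic and $g(W^{\rm mb})$.

*Step 4: conclusion.* Multiplying $Z$ or $Z+\Theta$ by $1\pm\eta$ changes its law by at most $C\eta(p+\|\Theta\|_{\rm F})\to0$ in total variation. Given $g$, let $z_\beta$ be the upper $\beta$-quantile of the continuous variable $g(Z)$, and put $\pi_\beta(\Theta)=\mathbb P\{g(Z+\Theta)>z_\beta\mid g\}$.

Fix $0<\zeta<\min\{\alpha,1-\alpha\}$. By Steps 2 and 3, the bootstrap critical value on this scale lies in $[z_{\alpha+\zeta},z_{\alpha-\zeta}]$ with probability tending to one. Steps 1 and 3 then give
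$$
\mathbb E\pi_{\alpha-\zeta}(\Theta)-o(1)\le\mathbb P(\text{reject})\le\mathbb E\pi_{\alpha+\zeta}(\Theta)+o(1).
$$
If $\Psi_K\to0$, Theorem 1 and Anderson's inequality show that $\pi_\beta(\Theta)\to\beta$ uniformly in $g$. Letting $\zeta\downarrow0$ proves (i).

If $\Psi_K\to\infty$, Theorem 2 supplies families whose two errors tend to zero. Take $w_k=t_k$. Then $z_{\alpha-\zeta}\le1$ eventually, so $\pi_{\alpha-\zeta}(\Theta)\to1$. This proves (ii). ∎

## References

Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. *Annals of Statistics* 38, 3063–3092.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* 6, 170–176.

Baraud, Y., Huet, S. and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. *Annals of Statistics* 31, 225–251.

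Bubeck, S., Ding, J., Eldan, R. and Rácz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms* 49, 503–532.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19, 2359–2388.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Annals of Probability* 45, 2309–2352.

Chernozhukov, V. and Koike, Y. (2026). Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations. arXiv:2612.24214.

Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. *Journal de Physique Lettres* 46, 401–407.

Götze, F., Naumov, A., Spokoiny, V. and Ulyanov, V. (2019). Large ball probabilities, Gaussian comparison and anti-concentration. *Bernoulli* 25, 2538–2563.

Guerra, F. (2003). Broken replica symmetry bounds in the mean field spin glass model. *Communications in Mathematical Physics* 233, 1–12.

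Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

Hastings, M. B. (2007). Random unitaries give quantum expanders. *Physical Review A* 76, 032315.

Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. *Journal of Theoretical Probability* 28, 804–847.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28, 1302–1338.

Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *Annals of Statistics* 40, 908–940.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, 169–187. Springer.

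Panchenko, D. (2013). *The Sherrington–Kirkpatrick Model*. Springer.

Ruelle, D. (1987). A mathematical reformulation of Derrida's REM and GREM. *Communications in Mathematical Physics* 108, 225–239.

Shu, H. and Zhu, T. (2026). High-dimensional two-sample covariance testing with null-preserving transformations. arXiv:2610.11249.

Tanguy, K. (2015). Some superconcentration inequalities for extrema of stationary Gaussian processes. arXiv:1503.06563.

Veitch, D., He, Y. and Park, J. Y. (2026). Rank-adaptive covariance testing with applications to genomics and neuroimaging. *Biometrics* 82, ujag052.

Wang, P. (2027). When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.

Wu, T.-L. and Li, P. (2020). Projected tests for high-dimensional covariance matrices. *Journal of Statistical Planning and Inference* 207, 73–85.
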